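# Universal growth sequences for maximum likelihood sieves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size of a sieve must be chosen without knowledge of the density being estimated. Geman and Hwang gave a sufficient condition for a sequence of sizes to work for every target. We give a condition which is checked under a single reference distribution and which has a converse. Suppose the sieve is convex, with finite positive envelope. Then the condition and L₁ denseness hold if and only if, for every density, the error of every candidate is asymptotically at most a fixed multiple of its deficit in average log likelihood. Error is measured both in squared Hellinger distance and at the sample points. The bound then holds almost surely, even for stationary samples that are absolutely regular, or ergodic with conditional densities. Nonconvex sieves are covered for iid samples under Kullback–Leibler approximation and a tail condition, with a converse for sieves that allow mixing. Applications include exact growth thresholds for mixtures of log-concave densities on the line and of uniform densities in the plane.

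## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from an unknown density $\alpha_0$. The method of sieves maximizes $\prod\alpha(X_i)$ over a set $S_m$ of densities, with $m=m_n$ growing with $n$. Geman and Hwang (1982) showed that slow enough growth gives consistency, and stressed that a single sequence $m_n$ has to serve for all $\alpha_0$. Their main result, Theorem 2, is a test for such a "universal" sequence. For each possible $\alpha_0$, one covers the part of $S_m$ far from $\alpha_0$, bounds an exponential moment on each piece, and checks that a series converges. The test is only sufficient. Our aim is to find out which sequences are universal.

The histogram suggests an answer. Take $m$ equal cells in $[0,1]$ and $k$ uniform points $Z_1,\dots,Z_k$. For a fixed density $\alpha$, the average

$$k^{-1}\textstyle\sum_{i=1}^k\alpha(Z_i)\tag{1.1}$$

estimates $\int\alpha=1$. But if $m\ge 2k$, the uniform density on the occupied cells makes (1.1) at least 2, so the sieve can fit pure noise. Moreover, in a region where $\alpha_0=\varepsilon$, a sample of size $n$ looks like a uniform sample of size $\varepsilon n$. It is therefore natural to ask that, for every $\varepsilon>0$ and $k\approx\varepsilon n$, no truncated member of $S_{m_n}$ make (1.1) appreciably larger than 1.

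For convex sieves that are dense in $L_1$ and have a finite positive envelope, we show that this requirement is equivalent to convergence of the fitted values at the sample points, for every density. The estimate can then fail in $L_1$ in only one way: mass may escape to a set of vanishing measure. One extra term in the requirement excludes this. The resulting condition is necessary and sufficient for the likelihood to control both errors, and it needs no change for a wide class of dependent samples.

Section 3 contains these results, together with a version for nonconvex sieves under further assumptions. Section 4 shows that compact convex sieves with semicontinuous densities always have a universal sequence. Section 5 finds all universal sequences for mixtures of log-concave densities on the line. Section 6 treats mixtures of uniform densities on planar sets of area at least $1/m$. There, convergence of the fitted values requires $m$, $m\ln\ln m$ or $m\ln m$ to be $o(n)$, according as the sets are axis-parallel squares, axis-parallel rectangles or arbitrary convex sets. We obtain neither rates of convergence nor the Kullback–Leibler convergence that follows from Geman and Hwang's hypotheses.

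Most later work on sieves has pursued rates. Van de Geer (1993), Wong and Shen (1995) and Birgé and Massart (1998) use entropy conditions, and Kaji (2026) weakens the accompanying assumption on the approximating density. For convex models, Pfanzagl (1988) and van de Geer (1993) replace the logarithm by a bounded function of the likelihood ratio, as we shall. The closest result is that of Baraud and Birgé (2018). They show that maximum likelihood on a convex model is a ρ-estimator. For independent data its Hellinger risk is thus bounded by an approximation term plus a dimension, defined through a two-sided empirical process under the true distribution. Freedom from Kullback–Leibler conditions and resistance to outliers are already known in that setting. Lecestre (2023) extends ρ-estimation to dependent data by splitting the sample and aggregating.

All of these are sufficient conditions. Converses are known for a fixed model; see Perlman (1972), and Vapnik and Chervonenkis (1991), whose one-sided criterion for maximum likelihood assumes densities bounded above and below. Converses are also known for the histogram (Abou-Jaoude, 1976) and the kernel estimator (Devroye, 1983), and these are the pattern for our Theorem 2. We believe that the converse for general convex sieves, the reduction to one reference distribution, and the one-sided contraction inequality of Lemma 2 are new.

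## 2. Definitions and notation

Let $\nu$ be a nonatomic probability measure on a standard Borel space. Densities are taken with respect to $\nu$, and are finite and everywhere defined. A nonatomic σ-finite measure can always be traded for an equivalent $\nu$, without changing likelihood ratios or the $L_1$ distance $\|\cdot\|$.

A sieve is a sequence of nonempty sets $S_m$ of densities. We always assume that $S_m$ has a countable subset from which each of its members can be reached as a pointwise limit. By Scheffé's theorem these are also $L_1$ limits, so the suprema in our conditions and inequalities may be restricted to that subset. An unqualified "sup" is over $\alpha\in S_{m_n}$.

(a) $P=\alpha_0\nu$, and $P_n$ is the empirical measure of the sample. The empirical measure of $k$ iid points from $\nu$ is $\nu_k$. We write $Y_n\le o_P(1)$ when $Y_n^+\to0$ in probability.

(b) $L_n(\alpha)=\prod\alpha(X_i)$, $L_n(S_m)$ is its supremum over $S_m$, and $M^n_m$ is the set of maximizers. An *approximate maximizer* is a measurable $\hat\alpha_n\in S_{m_n}$ with $L_n(\hat\alpha_n)\ge e^{-n\eta_n}L_n(S_{m_n})$, for constants $\eta_n\to0$.

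(c) The envelope is $F_m(x)=\sup_{\alpha\in S_m}\alpha(x)$. A *convex sieve* is one in which each $S_m$ is convex and $0<F_m(x)<\infty$ for all $x$. Then $0<L_n(S_m)<\infty$, and the *deficit* of $\alpha$ is
$$\Delta_n(\alpha)=n^{-1}\ln\{L_n(S_{m_n})/L_n(\alpha)\}.$$

(d) Let $\psi(u)=(u-1)/(u+1)$, with $\psi(\infty)=1$ and with the ratio $0/0$ of densities read as 1. Put
$$d(\alpha)=-P\psi(\alpha/\alpha_0)=\frac12\int_{\alpha+\alpha_0>0}\frac{(\alpha-\alpha_0)^2}{\alpha+\alpha_0}\,d\nu,$$
$$\Psi_n(\alpha)=-P_n\psi(\alpha/\alpha_0),\qquad d_n(\alpha)=P_n\psi^2(\alpha/\alpha_0).$$
The loss $d$ is within a factor 2 of $\int(\sqrt\alpha-\sqrt{\alpha_0})^2d\nu$, and $\|\alpha-\alpha_0\|^2/4\le d(\alpha)\le\|\alpha-\alpha_0\|/2$. The loss $d_n$ measures the error of the fitted values.

(e) $t_M(\alpha)=\nu(\alpha-M)^+=1-\nu(\alpha\wedge M)$ is the mass of $\alpha$ above height $M$.

(f) A *regular sample* comes from a two-sided stationary sequence with marginal $P$ and the following property. For each $\delta>0$ there is a lag $L$ such that $(X_{Lt})_t$ is ergodic, and the joint law of $(X_{-L},X_{-2L},\dots)$ and $X_0$ has singular part of mass at most $\delta$ relative to the product of these two marginals. Iid and absolutely regular sequences qualify, whatever the mixing rate. So does every stationary ergodic sequence in which $X_0$ has a conditional density given the past. Ergodicity alone cannot suffice (Adams and Nobel, 1998).

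(g) For uniformly bounded functions, an expected supremum of averages changes by $o(1)$ if the sample size $k$ is replaced by an independent $N$ with $E|N-k|=o(k)$, or the divisor $k$ by $k+o(k)$. We use this to pass between fixed, binomial and Poisson sample sizes.

## 3. General results

The basic condition has a parameter $0\le c\le1$. It does not involve $\alpha_0$.

**Condition C(c).** For every $\varepsilon\in(0,1)$ and $K<\infty$, with $k=\lceil\varepsilon n\rceil$,
$$\lim_{M\to\infty}\limsup_{n\to\infty}E\sup\{\nu_k(\alpha\wedge K)+c\,t_M(\alpha)\}\le1 .$$

C(0) is the requirement described in the introduction. By (e), the strongest version, C(1), holds whenever
$$\limsup_n E\sup(\nu_k-\nu)(\alpha\wedge K)\le0\quad\text{for all }\varepsilon\text{ and all integers }K.\tag{3.1}$$

**Condition D.** For every density $\beta$, $\inf_{\alpha\in S_{m_n}}\|\alpha-\beta\|\to0$.

**Theorem 1.** *Let the sieve be arbitrary and assume C(c). For every density $\alpha_0$ and every regular sample, almost surely,*
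$$\lim_M\limsup_n\sup\{d_n(\alpha)+c\,t_M(\alpha)-2\Psi_n(\alpha)\}\le0,\tag{3.2}$$
$$\lim_M\limsup_n\sup\{d(\alpha)-4t_M(\alpha)-\Psi_n(\alpha)\}\le0.\tag{3.3}$$
*If $c>0$, it follows that*
$$\limsup_n\sup\{d(\alpha)+d_n(\alpha)-(3+8/c)\Psi_n(\alpha)\}\le0.\tag{3.4}$$

For convex sieves this leads to our main result.

**Theorem 2.** *For a convex sieve and any sequence $m_n$, the following are equivalent.*

(i) *D holds, and C(c) holds for some $c>0$.*

(ii) *There is $B<\infty$ such that, for every density $\alpha_0$ and iid sampling,*
$$\sup\{d(\alpha)+d_n(\alpha)-B\Delta_n(\alpha)\}\le o_P(1).$$

(iii) *There is $B<\infty$ such that, for every density $\alpha_0$ and every regular sample,*
$$\limsup_n\sup\{d(\alpha)+d_n(\alpha)-B\Delta_n(\alpha)\}\le0\quad a.s.$$

*Under (i) one may take $B=3+8/c$. For the conclusion at a given $\alpha_0$, D is needed only for $\beta=\alpha_0$.*

In particular, (i) makes all approximate maximizers strongly consistent. If only the consistency of a given estimator is wanted, the answer is as follows.

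**Theorem 3.** *Let the sieve be convex, let $\hat\alpha_n$ be approximate maximizers, and let the sampling be iid.*

(a) *Under D, $d_n(\hat\alpha_n)\to0$ in probability for every $\alpha_0$ if and only if C(0) holds.*

(b) *$d(\hat\alpha_n)+d_n(\hat\alpha_n)\to0$ in probability for every $\alpha_0$ if and only if D and C(0) hold and, for every $\alpha_0$, $\lim_M\limsup_nE\,t_M(\hat\alpha_n)=0$.*

Without convexity, a few very large likelihood factors can determine the maximizer. The next condition rules this out.

**Condition T** (at $\alpha_0$). For every $\delta>0$,
$$\lim_{K\to\infty}\limsup_n\Pr\big[\sup P_n\ln^+\{\alpha/(K\alpha_0)\}>\delta\big]=0 .$$

**Theorem 4.** *Let the sieve be arbitrary, let $m_n\to\infty$, and let the sampling be iid. Let $A$ be a set of densities $\alpha_0$, for each of which there are $\beta_m\in S_m$ with $P\ln(\alpha_0/\beta_m)\to0$.*

(a) *Suppose C(c) holds for some $c>0$ and T holds throughout $A$. Then there is $\kappa>0$ such that*
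$$\sup\{P_n\ln(\alpha/\alpha_0)+\kappa\,d(\alpha)\}\le o_P(1)\quad\text{for all }\alpha_0\in A,\tag{3.5}$$
*and approximate maximizers converge to $\alpha_0$ in $L_1$, in probability.*

(b) *Conversely, suppose $A$ contains all positive densities with at most two values, and (3.5) holds for some $\kappa>0$ with the supremum extended to mixtures of two members of $S_{m_n}$. Then C(c) holds for some $c>0$, and T holds throughout $A$.*

**Remark 1.** For finite mixtures with $m$ components, $S_{2m}$ contains the mixtures of two members of $S_m$. For any sieve with this property, and $A$ as in Theorem 4(b), (3.5) holds along all integer multiples of $m_n$ exactly when the two conditions do.

**Remark 2.** Suppose that for each $\delta$ there are $e^{o(n)}$ functions $u$ with $\nu u\le1+\delta$, one of which lies above each $\alpha\in S_{m_n}$. This is so if the Hellinger bracketing entropy is $o(n)$. Then Hoeffding's inequality gives (3.1). Markov's inequality gives T, since $P\max\{1,u/(K\alpha_0)\}\le1+(1+\delta)/K$. Thus the usual bracketing hypothesis implies ours. The converse fails, because the convolution sieve of Section 5 has infinite bracketing numbers.

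**Remark 3.** C(0) does not imply C(c) for $c>0$. On $[0,1]$, let $S_m$ be the convex hull of the histograms with $m$ equal cells and the densities $1_E+(1-|E|)m1_{[0,1/m)}$, where $E$ is a finite union of rational intervals. Outside the first cell every member lies below a histogram, so C(0) holds if $m_n\to\infty$ and $m_n=o(n)$. But a small neighborhood $E$ of the sample gives $\nu_k(\alpha\wedge1)=1$ with $t_M(\alpha)$ near 1.

**Remark 4.** The proof of (iii) uses only bounded averages and the deterministic inequality (3.9). Hence (iii) survives arbitrary replacement of $o(n)$ observations. For a nested sieve satisfying (i), the same proof gives strong consistency of the maximizers over $S_{\hat m_n}$ for any data-dependent $\hat m_n\le m_n$ tending to infinity almost surely.

The proofs rest on four lemmas. In the first two the sample is iid, $\alpha$ runs over a countable set, and $b$ is any bounded function of $\alpha$.

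**Lemma 1.** *Let $\tau>0$, $G\subseteq\{\alpha_0\ge\tau\}$ and $g_\alpha=1_G(\alpha\wedge K)/\alpha_0$. As $j\to\infty$, uniformly in the set of densities and in $b$,*
$$E\sup\{(P_j-P)g_\alpha+b(\alpha)\}\le E\sup\{(\nu_{\lceil\tau j\rceil}-\nu)(\alpha\wedge K)+b(\alpha)\}+o(1).$$

**Proof.** By (g), take the sample to be a Poisson process of intensity $jP$. Discard its points outside $G$, and keep each point $x\in G$ with probability $\tau/\alpha_0(x)$. Adjoin an independent Poisson process of intensity $\tau j\nu$ on $G^c$. The result is Poisson with intensity $\tau j\nu$. Given the original process, its centered average of $\alpha\wedge K$ has conditional mean $(P_j-P)g_\alpha$. Apply Jensen's inequality. □

The contraction principle (Ledoux and Talagrand, 1991) is not available to us, because a one-sided law of large numbers does not bound Rademacher averages. The next lemma replaces it, at the price of using a smaller sample. Its first step is an information bound of the kind used by Xu and Raginsky (2017).

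**Lemma 2.** *Let the functions $g_\alpha$ take values in $[0,K]$, and let $\phi$ be nondecreasing and 1-Lipschitz. Let $k<n$, and let $Z_1,\dots,Z_k$ be iid with law $(P+\delta_\dagger)/2$, where $\dagger$ is an extra point at which all $g_\alpha$ vanish. Put*
$$R=E\sup\{\tfrac2k\textstyle\sum_{i\le k}g_\alpha(Z_i)-Pg_\alpha-b(\alpha)\},\qquad\theta=\{k/(n-k)\}^{1/2}.$$
*Then*
$$E\sup\{(P_n-P)\phi(g_\alpha)-2b(\alpha)\}\le2R+3K\theta .$$

**Proof.** Let $\hat\alpha$ be the first index that comes within $\eta$ of the last supremum. It is a symmetric function of $X_1,\dots,X_n$. Write $g=g_{\hat\alpha}$ and $b=b(\hat\alpha)$, and let $X_1',\dots,X_k'$ be further independent points from $P$. Starting from the trivial σ-field $\mathcal G_1$, define for $i\le k$
$$\bar g_i(x)=E\{g(x)\mid\mathcal G_i\},\qquad s_i=1\{g(X_i)>\bar g_i(X_i)\},\qquad s_i'=1\{g(X_i')>\bar g_i(X_i')\},$$
and let $\mathcal G_{i+1}$ be generated by $\mathcal G_i,X_i,X_i',s_i,s_i'$.

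We first show that $X_i$ is nearly independent of $\mathcal G_i$. This σ-field is generated by variables independent of $(X_i,\dots,X_n)$, together with fewer than $2k$ binary digits. Its mutual information with $(X_i,\dots,X_n)$ is therefore at most $2k\ln2$. These coordinates are independent and enter symmetrically, so $I(X_i;\mathcal G_i)\le2k\ln2/(n-k)$. By Pinsker's and Jensen's inequalities, the conditional $P$-density $q_i$ of $X_i$ given $\mathcal G_i$ satisfies
$$E\,P(q_i-1)^+\le\theta.\tag{3.6}$$

Next we construct a copy of $Z_1,\dots,Z_k$ on which $g$ is large. Let $a_i\le q_i$ be the $P$-density of $\Pr(X_i\in\cdot\,,\ s_i=1\mid\mathcal G_i)$. Put $\sigma_i=a_i\wedge1$ and $w_i=s_i\min\{1,1/a_i(X_i)\}$. Using fresh randomness, toss a fair coin.

- On heads, set $Z_i=X_i$ with probability $w_i$.
- On tails, draw $Y_i$ from $P$ and set $Z_i=Y_i$ with probability $1-\sigma_i(Y_i)$.

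In the remaining cases set $Z_i=\dagger$. Given $\mathcal G_i$ and the earlier fresh randomness, the law of $Z_i$ away from $\dagger$ is $\frac12\sigma_iP+\frac12(1-\sigma_i)P=\frac12P$. Hence the $Z_i$ are iid with the required law.

Since $\sigma_i$ is $\mathcal G_i$-measurable,
$$E\,P(\sigma_ig)=E\,P(\sigma_i\bar g_i)=E\{w_i\bar g_i(X_i)\}.$$
Also $E(s_i-w_i)=E\,P(a_i-1)^+\le\theta$. Therefore
$$2Eg(Z_i)-E\,Pg=E\{w_i(g-\bar g_i)(X_i)\}\ge E(g-\bar g_i)^+(X_i)-K\theta .$$
The average over $i$ of the left side is at most $R+Eb$. The same construction can be made with $X_i',s_i'$ in place of $X_i,s_i$, and then the conditional density is exactly 1. We obtain
$$\frac1k\sum_iE(g-\bar g_i)^+(X_i)\le R+Eb+K\theta,\qquad\frac1k\sum_iE\,P(g-\bar g_i)^+\le R+Eb.\tag{3.7}$$
Because $E\,P(g-\bar g_i)=0$, the second bound also holds for $(\bar g_i-g)^+$.

Finally, by symmetry, (3.6) and the properties of $\phi$, for each $i\le k$,
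$$E\,P_n\phi(g)=E\phi(g(X_i))\le E(g-\bar g_i)^+(X_i)+K\theta+E\,P(\bar g_i-g)^++E\,P\phi(g).$$
Average over $i$, insert (3.7), and let $\eta\to0$. □

The third lemma handles dependence. Nobel and Dembo (1993) carried uniform laws for a fixed class over to absolutely regular sequences, and Györfi (1981) used conditional densities in ergodic density estimation.

**Lemma 3.** *Given a regular sample and $\delta>0$, there is $\varepsilon\in(0,1]$ with the following property. For any countable families $\mathcal A_n$ of functions bounded in absolute value by $B$,*
$$\limsup_n\sup_{a\in\mathcal A_n}P_na\le\limsup_nE\sup_{a\in\mathcal A_n}P^*_{\lceil\varepsilon n\rceil}a+4B\delta\quad a.s.,$$
*where $P_j^*$ is the empirical measure of $j$ iid points from $P$.*

**Proof.** Take $L$ from (f) and $\varepsilon=1/L$. For an iid sequence, the supremum on the right differs from its mean by $o(1)$ almost surely, by McDiarmid's (1989) inequality and the Borel–Cantelli lemma. Split the regular sample into $L$ progressions $V_t=X_{r+Lt}$. It suffices to couple each with an iid sequence so that their first $j$ terms agree, up to order, with at most $2\delta j+o(j)$ exceptions.

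Let $\mu$ be the joint law of $(V_t)_{t<0}$ and $V_0$. Approximate the density of its absolutely continuous part by a simple function built from product sets. This gives a finite partition $A_1,\dots,A_p$ into sets of positive probability, and a measure $\mu_0$ whose density depends on $V_0$ only through its cell, such that $|\mu-\mu_0|$ has total mass at most $2\delta$. Redrawing $V_0$ from $P$ conditioned on its cell is a contraction of measures that fixes $\mu_0$. It therefore changes $\mu$ by total mass at most $4\delta$.

Apply maximal coupling, conditionally on the past and the cell, at every time and with iid auxiliary variables. We get $V_t^*$ in the cell of $V_t$, with $\Pr(V_t^*\ne V_t)\le2\delta$, whose law given all earlier variables and its cell $A_l$ is $P(\cdot\mid A_l)$. The enlarged sequence is stationary and ergodic. So disagreements have limiting frequency at most $2\delta$, and $A_l$ has limiting frequency $P(A_l)$.

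By optional skipping, the successive $V_t^*$ falling in $A_1,\dots,A_p$ form $p$ independent iid lists. Read these lists in the order given by an independent iid sequence of labels with probabilities $P(A_l)$. The result is iid with law $P$. Its first $j$ terms, like those of $V^*$, consist of the first $jP(A_l)+o(j)$ entries of each list. □

**Proof of Theorem 1.** Fix $\delta>0$. Take $\varepsilon$ from Lemma 3 and put $j=\lceil\varepsilon n\rceil$. Choose $\tau\in(0,1)$ so that $G=\{\tau\le\alpha_0\le1/\tau\}$ has $P(G^c)\le\delta$.

For given $K$, let $g_\alpha=1_G\{\alpha\wedge(K/\tau)\}/\alpha_0$. Then $(\alpha/\alpha_0)\wedge K\le g_\alpha+K1_{G^c}$. Apply Lemma 1 with
$$b(\alpha)=\nu\{\alpha\wedge(K/\tau)\}+c\,t_M(\alpha)\ge Pg_\alpha+c\,t_M(\alpha).$$
By C(c),
$$\lim_M\limsup_nE\sup[P^*_j\{(\alpha/\alpha_0)\wedge K\}+c\,t_M(\alpha)]\le1+K\delta .$$
Use Lemma 3 with $B=K+1$ and let $\delta\to0$. This gives
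$$\lim_M\limsup_n\sup[P_n\{(\alpha/\alpha_0)\wedge K\}+c\,t_M(\alpha)]\le1\quad a.s.\tag{3.8}$$
The identity $2\psi(u)=u-1-(u+1)\psi^2(u)$ and the bound $|\psi|\le1$ show that $2\psi(u)+\psi^2(u)\le(u\wedge4)-1$. So (3.8) with $K=4$ yields (3.2).

Now let $g_\alpha=1_G(\alpha\wedge M)/\alpha_0$. Lemma 1 with $b=-t_M$, together with (e) and C(0), gives
$$\limsup_nE\sup\{(P_k^*-P)g_\alpha-t_M(\alpha)\}\le0$$
whenever $k/n$ tends to a limit in $(0,1)$. Apply Lemma 2 to a sample of size $j$, with $b=t_M$, $\phi=\psi/2$ and $k=\lceil\varepsilon'j\rceil$. By (g), $\limsup_nR\le0$. Letting $\varepsilon'\to0$ we find
$$\limsup_nE\sup\{(P_j^*-P)\psi(g_\alpha)-4t_M(\alpha)\}\le0 .$$
Moreover,
$$0\le\psi(\alpha/\alpha_0)-\psi(g_\alpha)\le2\cdot1_{G^c}+2/(\tau M).$$
Hence, by Lemma 3 with $B=6$, the upper limit in $n$ in (3.3) is at most $26\delta+2/(\tau M)$. Let $M\to\infty$ and then $\delta\to0$.

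For (3.4), add $1+4/c$ times (3.2) to (3.3). □

The last lemma supplies all of the converses.

**Lemma 4.** *Let $0\le\kappa\le6$. Suppose that for each positive density $\alpha_0$ with at most two values, under iid sampling, there are random densities $\beta_n$ with the following properties. They are positive at the sample points, $d_n(\beta_n)\to0$ in probability, and for each $s\in(0,\frac12)$ the mixtures $\alpha_s=(1-s)\beta_n+s\alpha$ satisfy*
$$\sup\{P_n\ln(\alpha_s/\beta_n)+\kappa\,d(\alpha_s)\}\le o_P(1).$$
*Then C(κ/6) holds.*

**Proof.** Fix $K$ and such an $\alpha_0$. The functions $g=(\alpha\wedge K)/\alpha_0$ have a common bound $B\ge1$. We have $\alpha_s/\beta_n\ge1-s+sg\alpha_0/\beta_n\ge1-s$. Also $\alpha_0/\beta_n$ lies in any given neighborhood of 1 at all but $o_P(n)$ of the observations. Since $\ln(1+y)\ge y-y^2$ for $y\ge-\frac12$, uniformly in $\alpha$,
$$P_n\ln(\alpha_s/\beta_n)\ge s(P_ng-1)-s^2B^2-o_P(1).$$
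If $sM\ge3\max\alpha_0$, then $\alpha_s\ge s\alpha\ge3\alpha_0$ on $\{\alpha>M\}$, and so $d(\alpha_s)\ge s\,t_M(\alpha)/6$. With $c=\kappa/6$, the hypothesis now gives
$$\sup\{P_ng+c\,t_M(\alpha)\}\le1+sB^2+o_P(1).$$
The left side is bounded and $s$ is arbitrary. Hence
$$\lim_M\limsup_nE\sup\{P_ng+c\,t_M(\alpha)\}\le1.$$

Given $\varepsilon$, take a set $E$ of small positive measure, and let $\alpha_0$ equal $\varepsilon$ off $E$ and be constant on $E$. With Poisson sample sizes, the contribution of $E^c$ to $P_ng$ has the same law, jointly in $\alpha$, as its contribution to $\nu_k(\alpha\wedge K)$ for $k=\varepsilon n$. The contribution of $E$ is nonnegative in the first case and at most $K\nu_k(E)$ in the second. So the limit in C(c) is at most $1+K\nu(E)$. Let $\nu(E)\to0$. □

**Proof of Theorem 2.** Let $\alpha,\beta\in S_{m_n}$ with $L_n(\alpha)>0$. By convexity and $\ln y\ge1-1/y$,
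$$\Delta_n(\alpha)\ge P_n\ln\frac{\alpha+\beta}{2\alpha}\ge-P_n\psi(\alpha/\beta).$$
Furthermore,
$$|\psi(\alpha/\beta)-\psi(\alpha/\alpha_0)|=\frac{2\alpha|\alpha_0-\beta|}{(\alpha+\beta)(\alpha+\alpha_0)}\le2|\psi(\beta/\alpha_0)| .$$
Thus
$$\Psi_n(\alpha)\le\Delta_n(\alpha)+2P_n|\psi(\beta/\alpha_0)|,\tag{3.9}$$
which is trivially true also when $L_n(\alpha)=0$.

Assume (i), and take nonrandom $\beta_n\in S_{m_n}$ with $\|\beta_n-\alpha_0\|\to0$. Since $P|\psi(\beta_n/\alpha_0)|\le\|\beta_n-\alpha_0\|$, Lemma 3 shows that the last term of (3.9) tends to 0 almost surely. Then (3.4) gives (iii). Clearly (iii) implies (ii).

Assume (ii), with $B\ge1$, and choose measurable $\beta_n$ with $\Delta_n(\beta_n)\le1/n$. Then $d(\beta_n)+d_n(\beta_n)\to0$ in probability for every $\alpha_0$, which proves D. Also
$$P_n\ln(\alpha_s/\beta_n)=\Delta_n(\beta_n)-\Delta_n(\alpha_s).\tag{3.10}$$
So Lemma 4 applies with $\kappa=1/B$. □

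**Proof of Theorem 3.** Under D and C(0), (3.9) and (3.2) give $d_n(\hat\alpha_n)\to0$ almost surely. Likewise (3.9), (3.3) and Fatou's lemma give
$$\limsup_nE\,d(\hat\alpha_n)\le4\lim_M\limsup_nE\,t_M(\hat\alpha_n).$$
Conversely, if $d_n(\hat\alpha_n)\to0$ for every $\alpha_0$, then (3.10) and Lemma 4, with $\beta_n=\hat\alpha_n$ and $\kappa=0$, give C(0). If also $d(\hat\alpha_n)\to0$, then D holds, and the last condition follows from $t_M(\hat\alpha_n)\le\|\hat\alpha_n-\alpha_0\|+t_M(\alpha_0)$. □

**Proof of Theorem 4.** Write $\beta_n$ for $\beta_{m_n}$. Since $P\ln^+(\beta_n/\alpha_0)\le\|\beta_n-\alpha_0\|\to0$, we have $P|\ln(\beta_n/\alpha_0)|\to0$. Hence
$$P_n|\ln(\beta_n/\alpha_0)|\to0\quad\text{in probability}.\tag{3.11}$$

(a) The function $\psi(u)+(u-1)/2-\ln u$ vanishes at 1, and its derivative has the sign of $(u-1)(u^2+u+2)$. So it is nonnegative, and for $K\ge1$,
$$\ln u\le\psi(u)+\tfrac12\{(u\wedge K)-1\}+\ln^+(u/K).$$
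Now (3.4), (3.8) and T give (3.5) with $\kappa=1/(3+8/c)$. Consistency follows from (3.5) and (3.11).

(b) We may assume $\kappa\le6$. By (3.11), Lemma 4 applies and gives C(κ/6). For $s=1/K$,
$$\ln(\alpha_s/\alpha_0)\ge\ln^+\{\alpha/(K\alpha_0)\}+\ln(1-s)-|\ln(\beta_n/\alpha_0)| .$$
So the supremum in T is at most $-\ln(1-1/K)+o_P(1)$. □

## 4. Compact convex sieves

In Theorem 1 of Geman and Hwang the permissible growth may depend on $\alpha_0$. For convex sieves and $L_1$ convergence this dependence can be removed, along with their integrability and maximum entropy hypotheses.

**Theorem 5.** *Let the sieve be convex. Suppose each $S_m$ is compact in a metric at least as strong as $L_1$, in which $\alpha\mapsto\alpha(x)$ is upper semicontinuous for every $x$. Then there is a sequence $m_n\to\infty$, determined by the sieve alone, with the following property. For every $\alpha_0$ with $\inf_{S_m}\|\alpha-\alpha_0\|\to0$ and every regular sample, $M^n_{m_n}$ is nonempty and converges to $\alpha_0$ in $L_1$ almost surely.*

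**Proof.** The maximum is attained by semicontinuity. We apply Wald's (1949) argument, but only under $\nu$ and only to truncated densities.

Fix $m,K,\delta$ and $\alpha\in S_m$. Let $u$ be the pointwise supremum of the members of the countable subset lying in a small ball about $\alpha$. If the ball is small enough, then $\nu(u\wedge K)\le\nu(\alpha\wedge K)+\delta$ by bounded convergence, and $\nu(\beta\wedge K)\ge\nu(\alpha\wedge K)-\delta$ for all $\beta$ in the ball. A finite subcover and the law of large numbers show that $E\sup_{S_m}(\nu_k-\nu)(\alpha\wedge K)\to0$ as $k\to\infty$.

Choose $k_m$ so that this expectation is at most $1/m$ for all $k\ge k_m$ and $K=1,\dots,m$. Any $m_n\to\infty$ with $k_{m_n}=o(n)$ satisfies (3.1), and Theorem 2 applies. □

## 5. Mixtures of log-concave densities

In this section densities are with respect to Lebesgue measure on an interval $I$, possibly the whole line. Let $S_m$ consist of the mixtures, or of the finite mixtures, of some family of log-concave densities, which we call kernels. Assume that $0<F_m<\infty$ on $I$ and that $M^n_m$ is always nonempty. Here we can prove necessity from $L_1$ convergence of the exact maximizers alone.

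**Theorem 6.** *For such a sieve the following are equivalent.*

(i) *D holds, and $F_{m_n}/n\to0$ in Lebesgue measure on bounded subintervals of $I$.*

(ii) *For every density and iid sampling, $\sup_{\alpha\in M^n_{m_n}}\|\alpha-\alpha_0\|\to0$ in outer probability.*

(iii) *For every density and every regular sample, this convergence holds almost surely.*

For the convolution sieve of Geman and Hwang, $F_m=m/\sqrt{2\pi}$. Its universal sequences are thus exactly those with $m_n\to\infty$ and $m_n=o(n)$. For Bernstein polynomials of degree $m$ with nonnegative coefficients, $F_m$ has order $\sqrt m$ on compact subsets of $(0,1)$, and the answer is $m_n\to\infty$ and $m_n=o(n^2)$. For histograms on intervals we recover Abou-Jaoude's condition.

**Proof.** Assume (i), and let $\nu$ have a smooth positive density $w$ on $I$. We verify (3.1) for the functions $(\alpha/w)\wedge K$. Choose $\tau_n\to0$ with $\nu(F_{m_n}>\tau_nn)\to0$, and a compact interval $J$ with $\nu(J^c)\le\delta$.

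Truncating every kernel at height $\tau_nn$ changes $\alpha$ only on $\{F_{m_n}>\tau_nn\}$. By unimodality, the modified functions $(\alpha/w)\wedge K$ have variation at most $v_n=o(n)$ on $J$. Cut $J$ into $r_n$ intervals of equal $\nu$-measure, where $v_n=o(r_n)$ and $r_n=o(n)$. On $J$, each modified function lies below a step function with values in $[0,K]$ whose integral is larger by at most $v_n/r_n$. Over such step functions, the expected supremum of $\nu_k-\nu$ is at most $K(r_n/k)^{1/2}$. So the upper limit in (3.1) is at most $K\delta$. Theorem 2 gives (iii), which implies (ii).

For the converse we need an inequality. If $\gamma\le h$ is a log-concave density and $u=1/(4h)$, then
$$\int_{x-u}^{x+u}\gamma\ge u\gamma(x)/e .\tag{5.1}$$
Indeed, one side of $x$, say the right, carries mass at least $\frac12$. If $\gamma(x+u)<\gamma(x)/e$, log-concavity would bound that mass by $hu(1+1/e)<\frac12$. So $\gamma\ge\gamma(x)/e$ on $[x,x+u]$.

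Assume (ii). Condition D is immediate. Suppose the rest of (i) fails. Then there are $a\in(0,1)$ and a bounded interval $J$, with $I\setminus J$ of positive length, such that $E_n=J\cap\{F_{m_n}>an\}$ has measure at least $a$ along a subsequence. Take a bounded $\alpha_0$ equal to a small constant $\varepsilon\le a/30$ on $J$.

Cut $J$ into cells of length $1/n$. A cell $C$ contains an observation from $E_n$ with probability at least $n\varepsilon|E_n\cap C|/2$. By McDiarmid's inequality, at least $n\varepsilon a/3$ cells do so, with probability tending to 1. Keeping every third cell, we find at least $bn$ observations in $E_n$, where $b=\varepsilon a/10$, whose open $1/n$-neighborhoods are disjoint and lie in $J$.

By Carathéodory's theorem some maximizer $\hat\alpha$ uses at most $n+1$ kernels. Differentiating the likelihood shows that $P_n(\gamma/\hat\alpha)\le1$ for every kernel $\gamma$, with equality for those used. Hence $\hat\alpha(X_i)\ge F_{m_n}(X_i)/n>a$ at the selected observations.

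Fix $H\ge1$ with $\sup\alpha_0/H\le b/(64e)$. Write $\hat\alpha=\alpha_1+\alpha_2$, where $\alpha_2$ collects the kernels of height greater than $Hn$. Their total weight is $\omega=P_n(\alpha_2/\hat\alpha)$.

Suppose $\omega\ge b/4$. By (5.1), each kernel in $\alpha_2$ puts mass at least $1/(8e)$ on an interval of length $1/(2Hn)$. The union of these intervals has $\hat\alpha$-mass at least $b/(32e)$ and length at most $1/H$. So $\|\hat\alpha-\alpha_0\|\ge b/(64e)$.

Suppose $\omega<b/4$. Then $\alpha_1>a/2$ at no fewer than $bn/2$ of the selected observations. Within distance $u=1/(4Hn)$ of each, (5.1) gives $\hat\alpha$ mass at least $ua/(2e)$, whereas $\alpha_0$ has mass $2u\varepsilon$. So $\|\hat\alpha-\alpha_0\|\ge ab/(80H)$.

Both cases contradict (ii). □

## 6. Overlapping histograms in the plane

In two dimensions the envelope no longer decides the matter. Let $\nu$ be Lebesgue measure on the unit square. Let $S_m$ consist of the finite mixtures of uniform densities on closed subsets of area at least $1/m$, of one of three kinds. In each case $F_m=m$.

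| Case | Sets allowed | $\lambda(m)$ |
|---|---|---|
| I | axis-parallel squares | $1$ |
| II | axis-parallel rectangles | $\ln\ln m$ |
| III | convex sets | $\ln m$ |

**Theorem 7.** *Let $m_n\to\infty$. If $m_n\lambda(m_n)=o(n)$, then statement (iii) of Theorem 2 holds. Otherwise C(0) fails, and for any approximate maximizers there is a two-valued density at which, under iid sampling, $d_n(\hat\alpha_n)$ does not tend to 0 in probability.*

The second assertion concerns fitted values. We do not claim that the exact maximizer must also fail in $L_1$.

**Proof.** Condition D holds because $S_m$ contains fine dyadic histograms.

Suppose $m\lambda(m)=o(n)$, and fix $\delta>0$. There is a family of $N$ sets such that each allowed set lies in a member of at most $1+\delta$ times its area, where $N=O(m)$, $O(m\ln m)$ or $m^{O(1)}$ in the three cases. To see this, round a rectangle with sides of order $2^{-i}$ and $2^{-j}$ outward to a proportionally fine grid. This leaves $O(2^{i+j})$ choices, to be summed over $2^{i+j}\le m$, with $i=j$ in Case I. A convex set lies in a convex polygon of nearly the same area whose number of vertices depends only on $\delta$, as is seen after an affine normalization. Round these vertices to a grid of mesh a small multiple of $\delta/m$, and enlarge the polygon accordingly.

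Thus each $\alpha$ satisfies $\alpha\le(1+\delta)\beta$ for a mixture $\beta$ over the finite family, and $\nu(\beta\wedge K)\le\nu(\alpha\wedge K)+\delta$. It is enough to prove (3.1) for these $\beta$.

We use Maurey's sampling argument (Pisier, 1981). Let $\beta'$ be the average of $qm$ components drawn independently according to the weights of $\beta$. Then $\operatorname{Var}\beta'(x)\le\beta(x)/q$. Treating $\beta(x)\le2K$ and $\beta(x)>2K$ separately gives
$$E|\beta'(x)\wedge K-\beta(x)\wedge K|\le(2K/q)^{1/2}\quad\text{for all }x.$$
So some value of $\beta'\wedge K$ is within $2(2K/q)^{1/2}$ of $\beta\wedge K$ in $L_1(\nu_k+\nu)$. There are at most $\{e(1+N/m)\}^{qm}=e^{O(m\lambda(m))}=e^{o(k)}$ possible functions $\beta'$. Apply Hoeffding's inequality to them and let $q\to\infty$. This proves (3.1).

Now suppose $m_n\lambda(m_n)\ge an$ along a subsequence. The sieves are nested, so we may lower $m_n$ to a power $m$ of 4 with $an/5\le m\lambda(m)\le an$. In Case I, average the uniform densities on the grid squares containing each of the $k$ points. For $\varepsilon<a/10$ the result is at least 2 at every point, and C(0) fails.

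In Cases II and III take a Poisson sample of intensity $k=\varepsilon n$. The mean count $\mu=k/m$ in a set of area $1/m$ lies between $\varepsilon\lambda/a$ and $5\varepsilon\lambda/a$. Put
$$r=\lceil1152\mu\rceil,\qquad\pi=e^{-\mu}\mu^r/r!,\qquad p=\lceil1/\pi\rceil .$$
Then $\pi\ge e^{-C\mu}$ for an absolute constant $C$. So for $\varepsilon$ small enough, $p\le2/\pi\le2e^{\lambda/4}$.

We construct $p$ families of allowed sets, or cells. Each family has at most $m$ cells, each of area $1/m$. For almost every $x=(u_0,v_0)$ with $\frac14\le v_0\le\frac34$, each family will have a cell through $x$, and these $p$ cells will have pairwise disjoint parts of relative area at least $1-1/(2r)$. Configurations of this type are familiar from the differentiation of integrals (de Guzmán, 1975).

In Case II let $s=\lceil\log_24r\rceil$, and let family $j$ be the dyadic rectangles of width $2^{-js}$ and area $1/m$. They exist because $ps=o(\ln m)$. The $j$th cell through $x$ meets the others only within its intersections with cells $j\pm1$, each of relative area $2^{-s}$.

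In Case III let family $j$ consist of the parallelograms
$$\{0\le u\le1,\ \ l/m\le v-ju/(8p)\le(l+1)/m\}$$
that fit in the square. Two of the cells through $x$ overlap only where $|u-u_0|\le16p/m$, and $32p/m\le1/(2r)$ for large $m$.

Call a cell heavy if it holds more than $r$ points. This has probability at most $2\pi/1152$. The number $Q$ of heavy cells therefore has mean at most $m/288$, and $\Pr(Q>m/24)\le1/12$.

Each of the $p$ disjoint parts attached to $x$ holds exactly $r$ points with probability at least $\{1-1/(2r)\}^r\pi\ge\pi/2$, independently of the others. A point added at $x$ thus lies in a heavy cell with probability at least $1-e^{-1/2}>\frac13$. By the Mecke formula, the number $V$ of sample points in heavy cells has mean at least $k/6$.

If $1\le Q\le m/24$, the average of the uniform densities on the heavy cells is at least 24 at these $V$ points. Since $V$ is at most the total number of points, $E(V/k;\,Q>m/24)\le\frac1{12}+o(1)$. Hence
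$$E\sup\nu_k(\alpha\wedge24)\ge24\left(\tfrac16-\tfrac1{12}\right)-o(1)=2-o(1),$$
and C(0) fails. The last assertion follows from Lemma 4 and (3.10). □

## References

Abou-Jaoude, S. (1976). Conditions nécessaires et suffisantes de convergence L₁ en probabilité de l'histogramme pour une densité. *Ann. Inst. H. Poincaré B* **12** 213–231.

Adams, T. M. and Nobel, A. B. (1998). On density estimation from ergodic processes. *Ann. Probab.* **26** 794–804.

Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: general theory and applications. *Ann. Statist.* **46** 3767–3804.

Birgé, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli* **4** 329–375.

de Guzmán, M. (1975). *Differentiation of Integrals in Rⁿ*. Lecture Notes in Math. **481**. Springer, Berlin.

Devroye, L. (1983). The equivalence of weak, strong and complete convergence in L₁ for kernel density estimates. *Ann. Statist.* **11** 896–904.

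Geman, S. and Hwang, C.-R. (1982). Nonparametric maximum likelihood estimation by the method of sieves. *Ann. Statist.* **10** 401–414.

Györfi, L. (1981). Strong consistent density estimate from ergodic sample. *J. Multivariate Anal.* **11** 81–84.

Kaji, T. (2026). The Hellinger bounds on the Kullback–Leibler divergence and the Bernstein norm. arXiv:2601.17860.

Lecestre, A. (2023). Robust estimation for ergodic Markovian processes. arXiv:2307.03666.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* 148–188. Cambridge Univ. Press.

Nobel, A. and Dembo, A. (1993). A note on uniform laws of averages for dependent processes. *Statist. Probab. Lett.* **17** 169–172.

Perlman, M. D. (1972). On the strong consistency of approximate maximum likelihood estimators. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **1** 263–281.

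Pfanzagl, J. (1988). Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. *J. Statist. Plann. Inference* **19** 137–158.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.* **21** 14–44.

Vapnik, V. N. and Chervonenkis, A. Ya. (1991). The necessary and sufficient conditions for consistency in the empirical risk minimization method. *Pattern Recognition and Image Analysis* **1** 283–305.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20** 595–601.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23** 339–362.

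Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *Advances in Neural Information Processing Systems* **30**.
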